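# Towards Coupling-Free Convergence in Decentralized Partial Model Training: Tight Rates for DFedAlt and a Moving-Average Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized partial model training, each client alternates SGD steps on a personal block and a shared block, and gossips only the latter. The guarantee of Shi et al. for their method DFedAlt grows quadratically with the cross-sensitivity $\chi$ between the blocks. Later decentralized analyses also depend polynomially on this coupling. We determine the worst-case non-convex rate of DFedAlt over a large number $T$ of rounds, up to absolute constants, for every $\chi\in[0,\infty]$. The coupling affects neither the leading stochastic term nor the heterogeneity term. It only amplifies the gradient noise that gossip has not yet averaged, by the factor $1+\min\{\chi,\ln T\}$, and no choice of learning rates avoids this. We then introduce DFedEma, which trains the personal block against a local moving average of the shared block. It needs no extra gradients or messages, and its rate has no dependence on $\chi$ and no logarithmic factor. This rate is also tight.

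## 1 Introduction

Partial personalization lets clients with different data learn a common body $u$ while keeping private heads $v_i$. Shi et al. [1] brought it to peer-to-peer networks with DFedAlt and its sharpness-aware version DFedSalt. Their main theorem bounds the average squared gradient of DFedAlt by

$$
O\Big(\frac{\Delta_0}{\sqrt T}+\frac{\sigma_v^2(L_v+1)}{L_v^2\sqrt T}+\frac{\chi^2L_v(\sigma_u^2+\delta^2)}{L_u\sqrt T}+\frac{\sigma_u^2+\delta^2}{L_up^2T}\Big).\tag{1}
$$

Here $\Delta_0$ is the initial gap, $L_u,L_v$ are the block smoothness constants, $\sigma_u,\sigma_v$ are the noise levels, $\delta$ is the gradient diversity, and $p$ is the spectral gap.

**Motivation.** On one machine, alternating descent makes progress regardless of $\chi$, because each step moves a single block. On a network, each client fits its head to its own copy of the body, and the copies disagree. Existing proofs treat the whole disagreement as an error and multiply it by $\chi$. For non-convex losses, $\chi$ can be arbitrarily large or infinite. We therefore ask:

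> *How much does the coupling between the blocks cost on a network, and can the cost be removed without further communication?*

**Contributions.** We separate the disagreement caused by heterogeneity from that caused by noise. The first can be absorbed into the potential function. The second can be filtered out by each client on its own. This gives four results, none of which assumes cross-smoothness.

- We sharpen (1) for unmodified DFedAlt and DFedSalt. The $T^{-1/2}$ term loses both $\chi$ and $\delta$, and its shared-noise part has linear speedup (Theorem 1).
- We give a variant, DFedEma, whose rate is entirely independent of the coupling (Theorem 2).
- We prove matching lower bounds for DFedAlt and DFedEma, valid for all constant learning rates (Theorem 3).
- With several gossip steps per round, we reach the near-optimal rate known for fully shared models, even when $\chi=\infty$ (Corollary 1).

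## 2 Related Work

**Partial Personalization in FL.** Pillutla et al. [2] introduced the assumptions used in [1], including $\chi$. With a server and full participation, Chen et al. [3] obtained the rate $\sqrt{L\Delta_0(\sigma_u^2/m+\sigma_v^2)/(KT)}+L\Delta_0/T$ for $m$ clients and $K$ local steps. Their $L$ includes the cross-Lipschitz constants.

Three later methods work without a server. DFedPGP [4] handles directed graphs and keeps $\chi^2$ in its $T^{-1/2}$ term. DePRL [5] has rate $O(1/\sqrt{mT})$ under joint smoothness, for a criterion that weights the personal gradient by $m^{-1/2}$. PartPSP [6] adds differential privacy and also assumes joint smoothness.

**Decentralized Federated Learning (DFL).** For a fully shared model, Koloskova et al. [7] proved the standard rate with terms of order $T^{-1/2}$, $T^{-2/3}$ and $T^{-1}$. Takezawa et al. [8] improved its noise term through the spectral average $\tau$, which we adopt. Minibatches combined with accelerated gossip are optimal up to logarithms [9, 10]. Decentralized gradient descent is known to descend on a penalized objective [11], and this idea underlies the positive-eigenvalue case of our Lemma 2. One of our hard instances adapts the piecewise quadratic of Glasgow et al. [12].

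**Separate and Joint Smoothness.** It is classical that bounded pure second derivatives make a gradient locally log-Lipschitz, and that $xy\ln(x^2+y^2)$ needs the logarithm; see [13] for this circle of results, which goes back to Bernstein. Lemmas 1 and 3 are versions of these two facts, and we claim no novelty for the principle. Inserting it into earlier proofs would leave a logarithm on the entire disagreement. Our work lies in removing that logarithm where possible and in proving that DFedAlt pays it elsewhere.

The closest results are thus [1, 3, 4] for personalized models and [8] for shared ones. We know of no earlier coupling-free rate with one gossip step per round, and of no earlier lower bound for DFedAlt in terms of $\chi$.

## 3 Methodology

We state the problem and then give one algorithm that contains all the methods studied here.

### 3.1 Problem Setup

**DFL with Partially Personalized Models.** There are $m\ge2$ clients, and the goal is

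$$
\min_{u,V}\ F(u,V)=\frac1m\sum_{i=1}^mF_i(u,v_i),\qquad V=(v_1,\dots,v_m),\quad F_i(u,v)=\mathbb E_\xi F_i(u,v;\xi).\tag{2}
$$

All clients start from the same $u^0$, and $F(u^0,V^0)-\inf F\le\Delta_0$.

**Definition 1 (Mixing matrix).** Let $P=\mathbf 1\mathbf 1^\top/m$. The mixing matrix $W$ is symmetric, with $W\mathbf 1=\mathbf 1$ and $\lambda:=\|W-P\|_{\rm op}<1$. Writing its eigenvalues as $1,\lambda_2,\dots,\lambda_m$, we set

$$
p=1-\lambda,\qquad \tau=\frac1m\sum_{j=2}^m\frac{\lambda_j^2}{1-\lambda_j^2}\le\frac1p .
$$

This covers every gossip matrix allowed in [1], including those with negative eigenvalues.

### 3.2 DFedAlt and DFedEma Algorithms

> **Algorithm 1.** The inputs are learning rates $\eta_u,\eta_v$, step counts $K_u,K_v$, a radius $\rho\ge0$ and a weight $\alpha\in(0,1]$. Set $u_i^0=\tilde u_i^0=u^0$. In rounds $t=0,\dots,T-1$, each client $i$ performs:
>
> 1. *Personal steps.* Starting from $v_i^t$, apply $v\leftarrow v-\eta_v\nabla_vF_i(\tilde u_i^t,v;\xi)$ a total of $K_v$ times. Call the result $v_i^{t+1}$.
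> 2. *Shared steps.* Put $u_i^{t,0}=u_i^t$. For $0\le k<K_u$, compute $g=\nabla_uF_i(u_i^{t,k},v_i^{t+1};\xi)$ and set
> $$u_i^{t,k+1}=u_i^{t,k}-\eta_u\nabla_uF_i\big(u_i^{t,k}+\rho g/\|g\|,\,v_i^{t+1};\xi\big),\qquad 0/0:=0 .$$
> 3. *Gossip.* $u_i^{t+1}=\sum_jW_{ij}u_j^{t,K_u}$.
> 4. *Moving average.* $\tilde u_i^{t+1}=(1-\alpha)\tilde u_i^t+\alpha u_i^{t+1}$.

**DFedAlt.** For $\alpha=1$ we have $\tilde u_i^t=u_i^t$. The algorithm is then DFedAlt if $\rho=0$. If $\rho>0$ it is DFedSalt, which uses the sharpness-aware step of [14].

**A Coupling-Free Algorithm: DFedEma.** We parametrize the learning rates by

$$
\eta_u=\frac{\gamma}{L_uK_u},\qquad \eta_v=\frac{\gamma}{L_vK_v}.\tag{3}
$$

DFedEma is Algorithm 1 with $\alpha=\sqrt{\gamma p}$, and the personalized model of client $i$ is $(\tilde u_i,v_i)$. Iterate averaging is an old device for reducing noise [15]. Here the window $1/\alpha$ is longer than the mixing time $1/p$, so it suppresses noise. It is also shorter than the optimization time $1/\gamma$, so its lag is harmless.

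## 4 Theoretical Analysis

We use the assumptions of [1, 2] with the cross-Lipschitz conditions deleted.

**Assumption 1 (Block smoothness).** Each $F_i$ is $C^1$. The gradient $\nabla_uF_i$ is $L_u$-Lipschitz in $u$, and $\nabla_vF_i$ is $L_v$-Lipschitz in $v$. If $\rho>0$, each sample gradient $\nabla_uF_i(\cdot,v;\xi)$ is also $L_u$-Lipschitz.

**Assumption 2 (Bounded variance).** Every local step draws a fresh independent sample. The stochastic gradients in $u$ and $v$ are unbiased, with variances at most $\sigma_u^2$ and $\sigma_v^2$.

**Assumption 3 (Partial gradient diversity).** For all $u$ and $V$,
$$\frac1m\sum_i\|\nabla_uF_i(u,v_i)-\nabla_uF(u,V)\|^2\le\delta^2.$$

The proofs in [1] also use the common initial point, unbiasedness at each step, and the sample-wise condition for $\rho>0$.

Let $L_{uv},L_{vu}\in[0,\infty]$ be the best common Lipschitz constants of the $\nabla_uF_i$ in $v$ and of the $\nabla_vF_i$ in $u$. Set

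$$
\chi=\frac{\max\{L_{uv},L_{vu}\}}{\sqrt{L_uL_v}}\in[0,\infty],\qquad \Lambda_T=1+\min\{\chi,\ln T\}.
$$

With $\bar u^t=\frac1m\sum_iu_i^t$, our criterion is

$$
\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\Big[\frac{\|\nabla_uF(\bar u^t,V^{t+1})\|^2}{L_u}+\frac1{mL_v}\sum_i\|\nabla_vF_i(\tilde u_i^t,v_i^t)\|^2\Big].
$$

For $\alpha=1$ this is exactly the criterion in (1). We write $\bar{\mathcal E}_T$ for the same expression with $(\tilde u_i^t,v_i^t)$ replaced by $(\bar u^t,v_i^{t+1})$. It measures stationarity of (2) at the single point $(\bar u^t,V^{t+1})$.

**About the Challenges of Convergence Analysis.** The usual potential is $F(\bar u^t,V^t)$. A personal step need not decrease it, because the step is not taken at $\bar u^t$. Evaluating the losses at the local copies repairs this, but then every client's noise enters the potential without being averaged. We use an intermediate point: $\bar u^t$ plus an offset driven only by the heterogeneity of the true gradients.

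Below, $\lesssim$ hides absolute constants and $c>0$ is a small absolute constant. For $\Gamma\ge1$, define

$$
\sigma_1^2=\frac{\sigma_u^2}{mK_uL_u}+\frac{\sigma_v^2}{K_vL_v},\qquad
\sigma_2^2(\Gamma)=\frac{\delta^2}{L_up^2}+\frac{(1+\tau\Gamma^2)\sigma_u^2}{K_uL_u},
$$

$$
\mathcal R(\Gamma)=\sqrt{\frac{\Delta_0\sigma_1^2}{T}}+\Big(\frac{\Delta_0\,\sigma_2(\Gamma)}{T}\Big)^{2/3}.
$$

**Theorem 1 (Convergence of DFedAlt and DFedSalt).** *Let Assumptions 1–3 hold, let $\alpha=1$, and use (3) with $0<\gamma\le cp$. Then, with $\Gamma=\Lambda_T$,*

$$
\mathcal E_T\lesssim\frac{\Delta_0}{\gamma T}+\gamma\sigma_1^2+\gamma^2\sigma_2^2(\Gamma)+\frac{\delta^2}{L_upT}+L_u\rho^2.\tag{4}
$$

*The choice $\gamma=\min\{cp,\ (\Delta_0/(\sigma_1^2T))^{1/2},\ (\Delta_0/(\sigma_2^2(\Gamma)T))^{1/3}\}$ gives*

$$
\mathcal E_T\lesssim\mathcal R(\Gamma)+\frac{\Delta_0+\delta^2/L_u}{pT}+L_u\rho^2.\tag{5}
$$

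*Both bounds hold for $\bar{\mathcal E}_T$ if $\delta$ is replaced by $\Lambda_T\delta$ inside $\sigma_2$.*

**Remark 1.** Take $\rho=0$ and the learning rates of [1], namely $\gamma=T^{-1/2}$, with $T\ge(cp)^{-2}$. Then (4) is of order $(\Delta_0+\sigma_1^2)/\sqrt T+\sigma_2^2(\Lambda_T)/T$. The term $\chi^2(\sigma_u^2+\delta^2)/\sqrt T$ of (1) has disappeared. If $\sigma_u=0$, the bound on $\mathcal E_T$ does not involve the coupling at all.

**Theorem 2 (Convergence of DFedEma).** *Let Assumptions 1–3 hold, use (3) with $0<\gamma\le cp$, and let $\alpha=\sqrt{\gamma p}$. Then (4) and (5) hold for $\mathcal E_T$ with $\Gamma=1$, for every $\chi\in[0,\infty]$.*

**Remark 2.** Let $K_u=1$, $\rho=\sigma_v=0$ and $\lambda\ge1/2$. Then Theorem 2 gives the rate proved in [8] for a model with no personal block, plus the term $\delta^2/(L_upT)$. That term is dominated once $pT\ge\delta^4/(L_u\Delta_0)^2$. Arbitrarily coupled heads therefore add only their own sampling noise to the rate.

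Let $\mathcal F_\chi$ be the class of problems that satisfy Assumptions 1–3, have initial gap at most $\Delta_0$, and have cross-sensitivity at most $\chi$.

**Theorem 3 (Matching lower bounds).** *Fix $\lambda\in[\frac12,1)$, $K_u,K_v\geq1$, $L_u,L_v,\Delta_0,\delta>0$ and $\sigma_u,\sigma_v\ge0$. Let $\rho=0$ and $W=\lambda I+pP$. There is a $T_0$, depending only on the fixed parameters, such that the following hold for all $T\ge T_0$, all even $m$, all $\chi\in[0,\infty]$ and all $\eta_u,\eta_v>0$.*

*(a) For every $\alpha\in(0,1]$, $\ \sup_{\mathcal F_\chi}\mathcal E_T\gtrsim\mathcal R(1)$.*

*(b) For $\alpha=1$, $\ \sup_{\mathcal F_\chi}\mathcal E_T\gtrsim\mathcal R(\Lambda_T)$.*

*(c) For $\alpha=1$, $\ \sup_{\mathcal F_\chi}\bar{\mathcal E}_T\gtrsim\big(\Lambda_T\Delta_0\delta/(\sqrt{L_u}\,pT)\big)^{2/3}$, even with exact gradients.*

**Remark 3.** For large $T$, the middle term of (5) is at most $\mathcal R(1)$. On these networks the best-tuned worst-case rates are therefore

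$$
\Theta\big(\mathcal R(\Lambda_T)\big)\ \text{ for DFedAlt},\qquad \Theta\big(\mathcal R(1)\big)\ \text{ for DFedEma}.
$$

For example, if $\chi=\infty$, $\sigma_u>0=\sigma_v$ and $m\ge T$, they are of order $(\ln T/T)^{2/3}$ and $T^{-2/3}$. Part (c) matches Theorem 1 for exact gradients. It also shows that an argument which controls the personal gradients at $\bar u^t$ cannot give our coupling-free heterogeneity term.

**Corollary 1 (Several gossip steps per round).** *Let Assumptions 1–3 hold with $\rho=0$ and $\lambda>0$. Put $\theta=\min\{c,1/m,L_u\Delta_0/(\delta^2T)\}$ and $n=\lceil p^{-1/2}\ln(2/\theta)\rceil$, and suppose $T\ge n$. Run DFedAlt for $T'=\lfloor T/n\rfloor$ rounds, with one step per block on minibatches of sizes $nK_u$ and $nK_v$. Mix with $C_n(W/\lambda)/C_n(1/\lambda)$, where $C_n$ is the Chebyshev polynomial of degree $n$. For a suitable $\gamma$,*

$$
\mathcal E_{T'}+\bar{\mathcal E}_{T'}\lesssim\sqrt{\frac{\Delta_0\sigma_1^2}{T}}+\frac{\Delta_0\ln(2/\theta)}{\sqrt p\,T}.
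$$

This schedule uses no more gossip steps or samples than $T$ ordinary rounds. The technique is that of [9, 10]. The corollary shows that it also works with arbitrarily coupled personal blocks.

## 5 Conclusion

In DFedAlt, the coupling between the blocks costs a factor $1+\min\{\chi,\ln T\}$ on the unaveraged shared noise, and nothing else. A local moving average removes this cost.

**Limitations.** The mixing matrix is fixed and symmetric. The lower bounds concern Algorithm 1 with constant learning rates, use one family of networks, and require a large $T_0$. For DFedEma, the personal gradient is measured at the averaged body $\tilde u_i$ on which the head is trained. We have not optimized constants, and we report no experiments.

---

# Supplementary Material

## A Proof of Theoretical Analysis

Change variables to $\sqrt{L_u}\,u$ and $\sqrt{L_v}\,v$. This preserves $\chi$, $\gamma$ and both criteria. It divides $\sigma_u^2$ and $\delta^2$ by $L_u$, divides $\sigma_v^2$ by $L_v$, and multiplies $\rho^2$ by $L_u$. We may thus assume $L_u=L_v=1$. Put $s_u^2=\sigma_u^2/K_u$, $s_v^2=\sigma_v^2/K_v$ and $A=W-P$.

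For arrays $X=(x_1,\dots,x_m)$ we use the inner product $\langle X,X'\rangle=\frac1m\sum_i\langle x_i,x_i'\rangle$ and its norm. Matrices act on the client index, and a single vector is identified with the constant array. Let $\mathbf F(U,V)=\frac1m\sum_iF_i(u_i,v_i)$. Its gradients in this inner product are the arrays of local gradients.

For a random sequence of arrays, write

$$
[X]^2=\frac1T\sum_{t<T}\mathbb E\|X^t\|^2,\qquad \mathrm dX^t=X^{t+1}-X^t .
$$

Suppose $X^0=0$ and $X^{t+1}=M(X^t+H^t)$ with $\|M\|_{\rm op}\le\nu<1$. Unrolling and the triangle inequality give

$$
[X]\le\frac{\nu}{1-\nu}[H],\qquad \sup_t\|X^t\|\le\frac\nu{1-\nu}\sup_t\|H^t\|.\tag{6}
$$

### A.1 Preliminary Lemmas

**Lemma 1 (Coupling at a given scale).** *Let $\theta\in(0,1]$ and $\Lambda=\min\{1+\chi,\,2\ln(e/\theta)\}$. Under Assumptions 1 and 3,*

$$
\begin{aligned}
\|\nabla_v\mathbf F(U',V)-\nabla_v\mathbf F(U,V)\|&\le\Lambda\|U'-U\|+\theta\,(3\delta+2\|U-PU\|),\\
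\|\nabla_u\mathbf F(U,V')-\nabla_u\mathbf F(U,V)\|&\le\Lambda\|V'-V\|+\theta\,(3\delta+2\|U-PU\|).
\end{aligned}
$$

*Proof.* The case $\Lambda=1+\chi$ is immediate. For the other case, let
$$\omega_i(u)=\sup_{v,v'}\|\nabla_uF_i(u,v)-\nabla_uF_i(u,v')\|.$$

Given $V$ and $V'$, let each client independently pick $v_i$ or $v_i'$ with probability $\frac12$. Take expectations in Assumption 3 and keep only the variance part. This gives

$$
\frac{1-1/m}{4m}\sum_i\|\nabla_uF_i(u,v_i)-\nabla_uF_i(u,v_i')\|^2\le\delta^2 .
$$

Hence $\frac1m\sum_i\omega_i(u)^2\le8\delta^2$ for every $u$. With $\bar u=PU$ we have $\omega_i(u_i)\le\omega_i(\bar u)+2\|u_i-\bar u\|$. The array $(\omega_i(u_i))_i$ therefore has norm at most $3\delta+2\|U-PU\|$.

Now fix $i$, a point $(u,v)$ and unit vectors $e_1,e_2$. Set

$$
g(x,y)=F_i(u+xe_1,v+ye_2)-F_i(u+xe_1,v)-F_i(u,v+ye_2)+F_i(u,v).
$$

This function vanishes on both axes. Also $g_x$ is 2-Lipschitz in $x$, and $g_y$ is 2-Lipschitz in $y$. For $r>0$, each of

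$$
rg_x(0,r),\quad rg_x(r,r),\quad rg_y(r,0),\quad rg_y(r,r)
$$

is thus within $r^2$ of $g(r,r)$. So $q(r)=g(r,r)/r^2$ satisfies $|q'(r)|\le2/r$. Since $|g_x(0,r)|\le\omega_i(u)$, it also satisfies $|q(r)|\le1+\omega_i(u)/r$.

Apply the last bound at $r/\theta$ and integrate $q'$ down to $r$. We obtain $|q(r)|\le1+\theta\omega_i(u)/r+2\ln(1/\theta)$, and hence

$$
\max\{|g_x(0,r)|,|g_y(r,0)|\}\le2r\ln(e/\theta)+\theta\omega_i(u).
$$

These two derivatives are arbitrary unit components of the gradient differences at client $i$. Minkowski's inequality over the clients finishes the proof. ∎

With $\theta=1$, the lemma shows that the gradients grow at most linearly. All iterates therefore have finite second moments, and all expectations below are finite.

**Lemma 2 (Reference offsets).** *Let $\|h^t\|\le\delta$ for $t\ge0$. Put $h^{-1}=0$ and $\partial h^t=h^t-h^{t-1}$. Let $B^0=0$ and $B^{t+1}=A(B^t-\gamma h^t)$. There are arrays $Y^t$, determined by $h^0,\dots,h^{t-1}$, with $Y^0=0$ and $PY^t=0$, such that:*

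*(a) $\|Y^t\|\le2\gamma\lambda\delta/p$;*

*(b) $[B-Y]\le(\gamma\lambda^2/p)\,[\partial h]$;*

*(c) $\displaystyle\sum_{t<T}\langle h^t,\mathrm dY^t\rangle\le-\frac1\gamma\sum_{t<T}\|\mathrm dY^t\|^2+2\gamma\lambda\Big(\delta^2+\sum_{t<T}\|\partial h^t\|^2\Big)$.*

*Proof.* Let $\Pi_+$ and $\Pi_-$ project onto the eigenspaces of $A$ with positive and negative eigenvalues. Put $M=-A(I-A)^{-1}\Pi_-$, so that $0\preceq M\preceq\lambda I$. Define

$$
Y^t=Y_+^t+Y_-^t,\qquad Y_+^t=\Pi_+B^t,\qquad Y_-^t=\gamma Mh^{t-1}.
$$

Part (a) follows from (6).

For (b), note that $B^t$ lies in the range of $A$, so $X^t:=B^t-Y^t=\Pi_-B^t-Y_-^t$. The identity $-\gamma A\Pi_-h^t=(I-A)Y_-^{t+1}$ gives $X^{t+1}=A(X^t-\mathrm dY_-^t)$. Since $\mathrm dY_-^t=\gamma M\partial h^t$, part (b) follows from (6).

For (c), first take an eigenvalue $\mu>0$. Let $y^t$ and $h_\mu^t$ be the components of $Y^t$ and $h^t$ in its eigenspace. The recursion $y^{t+1}=\mu(y^t-\gamma h^t_\mu)$ gives $-\gamma h_\mu^t=\mathrm dy^t+\frac{1-\mu}\mu y^{t+1}$. Therefore

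$$
\gamma\langle h_\mu^t,\mathrm dy^t\rangle\le-\|\mathrm dy^t\|^2-\frac{1-\mu}{2\mu}\big(\|y^{t+1}\|^2-\|y^t\|^2\big).
$$

Summing over $t$ and $\mu$ yields $\sum_t\langle h^t,\mathrm dY_+^t\rangle\le-\gamma^{-1}\sum_t\|\mathrm dY_+^t\|^2$.

For the negative eigenvalues, summation by parts gives

$$
\sum_{t<T}\langle h^t,\mathrm dY_-^t\rangle=\frac\gamma2\Big(\langle h^{T-1},Mh^{T-1}\rangle+\sum_{t<T}\langle\partial h^t,M\partial h^t\rangle\Big).
$$

Moreover $\gamma^{-1}\|\mathrm dY_-^t\|^2\le\gamma\lambda^2\|\partial h^t\|^2$. Adding the two orthogonal parts proves (c). ∎

### A.2 Proof of Convergence Analysis

All the upper bounds follow from one estimate. Let $\ell=\max\{\lambda,1-1/K_u\}$.

**Proposition 1.** *Let Assumptions 1–3 hold and use (3) with $0<\gamma\le cp$. Define $\Lambda$ from $\theta$ as in Lemma 1, and consider either of these cases:*

*(i) $\alpha=1$, $\theta\in(0,c]$ is any number with $\theta\ge\ell\gamma/p$, and $\Gamma=\Lambda$;*

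*(ii) $\alpha=\sqrt{\gamma p}$, $\theta=\gamma/p$, and $\Gamma=1$.*

*Set*

$$
Z^2=\gamma\sigma_1^2+\theta^2\delta^2+\gamma^2(\ell^2+\tau\Gamma^2)s_u^2+\frac{\lambda\delta^2}{pT}+\rho^2 .
$$

*Then*

$$
\mathcal E_T\lesssim\frac{\Delta_0}{\gamma T}+Z^2,\qquad
\bar{\mathcal E}_T\lesssim\frac{\Delta_0}{\gamma T}+Z^2+\Big(\frac{\Lambda\gamma\lambda\delta}p\Big)^2 .
$$

**Proof Outline and Notation.** We bound the change of a potential during the two phases of a round and then telescope. Until $c$ is fixed at the end, hidden constants do not depend on it.

Put $\varepsilon=c^{1/4}$. Take $c\le\frac14$ so small that $4\theta^{1/4}\ln^2(e/\theta)\le1$ on $(0,c]$. Then

$$
\Lambda\ge1,\qquad \Lambda^2\sqrt\theta\le\varepsilon,\qquad\sqrt\gamma\le\varepsilon,\qquad \gamma\lambda/p\le\gamma\ell/p\le\theta.\tag{7}
$$

Define

$$
a^t=\nabla_uF(\bar u^t,V^{t+1}),\qquad h^t=\nabla_u\mathbf F(\bar u^t,V^{t+1})-a^t,\qquad b^t=\nabla_v\mathbf F(\tilde U^t,V^t).
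$$

Thus $\mathcal E_T=[a]^2+[b]^2$, $Ph^t=0$ and $\|h^t\|\le\delta$.

Let $\Xi^{t,k}$ be the gradient noise at the unperturbed points $(u_i^{t,k},v_i^{t+1})$. The direction of the $k$-th shared step is $a^t+h^t+\Xi^{t,k}+R^{t,k}$, where Assumption 1 gives

$$
\|R^{t,k}\|\le\|U^{t,k}-\bar u^t\|+\rho .
$$

Write $\Xi^t$ and $R^t$ for the averages over $k$. Then

$$
\mathrm d\bar u^t=-\gamma(a^t+P\Xi^t+PR^t),\qquad U^t-\bar u^t=B^t+N^t+S^t.\tag{8}
$$

Here $B,N,S$ start at zero and follow $X^{t+1}=A(X^t-\gamma H^t)$, with $H=h,\Xi,R$ respectively.

The noises of distinct clients or steps are orthogonal in $L^2$. For deterministic matrices $M_j$, this gives

$$
\mathbb E\Big\|\sum_jM_j\Xi^j\Big\|^2\le\frac{s_u^2}m\sum_j\|M_j\|_F^2.\tag{9}
$$

By (6) and (9), we have $[B]\le\theta\delta$, $[N]\le\gamma\sqrt\tau s_u$ and $[S]\le\theta[R]$.

Take $Y$ from Lemma 2 and define

$$
\hat U^t=\bar u^t+Y^t,\qquad \Phi^t=\mathbf F(\hat U^t,V^t),\qquad
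G^2=[a]^2+[b]^2+\frac{[\mathrm dY]^2}{\gamma^2},\qquad \mathcal Z=Z+\varepsilon G .
$$

The reference point $\hat U^t$ is determined before round $t$ begins. We will show that $\Phi$ falls by $\gamma G^2/2$ per round on average, up to an error $O(\gamma\mathcal Z^2)$.

**Local Updates.** Let $D=\max_{k<K_u}[U^{\cdot,k}-\bar u]$. For $k<K_u$ we have $\eta_uk\le\gamma\ell$. We also have $\eta_u\sqrt k\,\sigma_u\le2\gamma\ell s_u$, because $1-1/K_u$ is either $0$ or at least $\frac12$. Therefore

$$
D\le\theta\delta+\gamma\sqrt\tau s_u+\theta(D+\rho)+\gamma\ell\big([a]+\delta+D+\rho+2s_u\big).
$$

The coefficient of $D$ on the right is at most $2\theta\le\frac12$. So $[R]\le D+\rho\lesssim\mathcal Z$.

Similarly, write $\mathrm dV^t=-\gamma(b^t+\Xi_v^t+R_v^t)$, where $\Xi_v^t$ is the averaged personal noise. Let $V^{t,k}$ be the personal iterates and $D_v=\max_{k\le K_v}[V^{\cdot,k}-V]$. Then $[R_v]\le D_v\le\gamma([b]+s_v+D_v)$, so $D_v\le2\gamma([b]+s_v)$.

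Together with (7) and (8), these estimates give

$$
[R]\lesssim\mathcal Z,\qquad [\mathrm d\bar u]+[\mathrm dV]+[R_v]\lesssim\sqrt\gamma\,\mathcal Z.\tag{10}
$$

For $t\ge1$, Assumption 1 and Lemma 1 give $\|\partial h^t\|\le\|\mathrm d\bar u^{t-1}\|+\Lambda\|\mathrm dV^t\|+3\theta\delta$. Also $\|\partial h^0\|\le\delta$. Since $\Lambda\sqrt{\lambda\gamma}\le\Lambda\sqrt\theta\le1$, we get

$$
\sqrt\lambda\,[\partial h]\le\delta\sqrt{\lambda/T}+[\mathrm d\bar u]+\sqrt\lambda\,\Lambda[\mathrm dV]+3\theta\delta\lesssim\mathcal Z.\tag{11}
$$

**Distance to the Reference Point.** We claim that

$$
\Lambda\,[\tilde U-\hat U]\lesssim\mathcal Z.\tag{12}
$$

By (8), $U-\hat U=(B-Y+S)+N$. Lemma 2(b), (10) and (11) give

$$
\Lambda[B-Y+S]\le\Lambda\theta\big(\lambda[\partial h]+[R]\big)\lesssim\mathcal Z .\tag{13}
$$

In case (i), $\tilde U=U$ and $\Lambda[N]\le Z$, which proves (12).

In case (ii), let $\mathcal H$ be the averaging operator given by $(\mathcal HX)^0=X^0$ and $(\mathcal HX)^{t+1}=(1-\alpha)(\mathcal HX)^t+\alpha X^{t+1}$. Then $\gamma/\alpha=\alpha/p=\sqrt\theta$, and

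$$
\tilde U-\hat U=\mathcal H(B-Y+S)+\mathcal HN+(\mathcal H\hat U-\hat U).
$$

We bound the three terms in turn.

*First term.* On sequences that start at zero, $[\mathcal HX]\le[X]$. So (13) applies.

*Second term.* We have $(\mathcal HN)^t=-\gamma\sum_{k=1}^tq_k(A)\Xi^{t-k}$, where $q_k(\mu)=\sum_{j<k}\alpha(1-\alpha)^j\mu^{k-j}$. For $|\mu|\le\lambda$, Young's convolution inequality gives

$$
\sum_kq_k(\mu)^2\le\Big(\sum_{j\ge0}\alpha^2(1-\alpha)^{2j}\Big)\Big(\sum_{k\ge1}|\mu|^k\Big)^2\le\frac{2\alpha}p\cdot\frac{\mu^2}{1-\mu^2}.
$$

By (9) and (7), $\Lambda^2[\mathcal HN]^2\le2\Lambda^2\sqrt\theta\,\gamma^2\tau s_u^2\le2Z^2$.

*Third term.* The lag $X=\mathcal H\hat U-\hat U$ starts at zero and satisfies $X^{t+1}=(1-\alpha)(X^t-\mathrm d\bar u^t-\mathrm dY^t)$. Apply (9) to the noise in $\mathrm d\bar u$, and (6) to the rest. This gives

$$
[X]\le\sqrt\theta\Big([a]+[R]+\frac{[\mathrm dY]}\gamma\Big)+\theta^{1/4}\sqrt{\gamma s_u^2/m}.
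$$

By (7), $\Lambda[X]\lesssim\mathcal Z$. This proves (12).

**Analysis of the $u$-Step.** Write $\nabla_u\mathbf F(\hat U^t,V^{t+1})=a^t+h^t+r^t$, where $\|r^t\|\le\|Y^t\|\le2\theta\delta$. Constant arrays are orthogonal to $h^t$ and to $\mathrm dY^t$. Smoothness in $u$ therefore gives

$$
\begin{aligned}
\Phi^{t+1}-\mathbf F(\hat U^t,V^{t+1})\le{}&\langle a^t+Pr^t,\mathrm d\bar u^t\rangle+\tfrac12\|\mathrm d\bar u^t\|^2\\
&+\langle h^t,\mathrm dY^t\rangle+\langle r^t,\mathrm dY^t\rangle+\tfrac12\|\mathrm dY^t\|^2 .
\end{aligned}
$$

We use the elementary inequality

$$
-\langle z+x,z+y\rangle\le-\tfrac12\|z\|^2+\tfrac12\|x\|^2+\tfrac12\|y\|^2.\tag{14}
$$

Both $a^t$ and $r^t$ are determined before the shared steps of round $t$. Hence $P\Xi^t$ drops out of the first inner product in expectation. By (14) and (10), the first two terms have expected time average at most $-\frac\gamma2[a]^2+O(\gamma\mathcal Z^2)$.

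The last two terms sum to at most $\gamma\|r^t\|^2+\frac1{2\gamma}\|\mathrm dY^t\|^2$, because $\gamma\le\frac12$. Lemma 2(c) and (11) handle $\langle h^t,\mathrm dY^t\rangle$. Altogether,

$$
\frac1T\sum_{t<T}\mathbb E\big[\Phi^{t+1}-\mathbf F(\hat U^t,V^{t+1})\big]\le-\frac\gamma2[a]^2-\frac{[\mathrm dY]^2}{2\gamma}+O(\gamma\mathcal Z^2).\tag{15}
$$

**Analysis of the $v$-Step.** Let $E^t=\nabla_v\mathbf F(\hat U^t,V^t)-b^t$. Lemma 1 at the base point $\hat U^t$, together with (12), gives

$$
[E]\le\Lambda[\tilde U-\hat U]+\theta(3\delta+2[Y])\lesssim\mathcal Z .
$$

Smoothness in $v$ gives $\mathbf F(\hat U^t,V^{t+1})-\Phi^t\le\langle b^t+E^t,\mathrm dV^t\rangle+\frac12\|\mathrm dV^t\|^2$. The array $b^t+E^t$ is determined before round $t$, so $\Xi_v^t$ drops out of the inner product in expectation. By (14) and (10),

$$
\frac1T\sum_{t<T}\mathbb E\big[\mathbf F(\hat U^t,V^{t+1})-\Phi^t\big]\le-\frac\gamma2[b]^2+O(\gamma\mathcal Z^2).\tag{16}
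$$

**Obtaining the Final Convergence Bound.** We have $\Phi^0=F(u^0,V^0)$. Since $PY^T=0$, Assumptions 1 and 3 give

$$
\Phi^T\ge F(\bar u^T,V^T)-\delta\|Y^T\|-\tfrac12\|Y^T\|^2\ge\inf F-4\gamma\lambda\delta^2/p .
$$

Adding (15) and (16) yields, for an absolute constant $C$,

$$
G^2\le\frac{2\Delta_0}{\gamma T}+C(Z^2+\varepsilon^2G^2).
$$

Now fix $c$ so that also $C\varepsilon^2\le\frac12$. Then $\mathcal E_T\le G^2\lesssim\Delta_0/(\gamma T)+Z^2$.

For $\bar{\mathcal E}_T$, Assumption 1 and Lemma 1 give

$$
\|\nabla_v\mathbf F(\bar u^t,V^{t+1})\|\le\|b^t\|+\|E^t\|+\Lambda\|Y^t\|+3\theta\delta+\|\mathrm dV^t\|.
$$

The preceding estimates and Lemma 2(a) complete the proof of Proposition 1. ∎

**Proof of Theorem 1.** Use case (i) with $\theta=\max\{\gamma/p,c/\sqrt T\}$. Then $\Lambda\lesssim\Lambda_T$ and $\theta^2\delta^2\le\gamma^2\delta^2/p^2+\delta^2/T$. This gives (4) and its version for $\bar{\mathcal E}_T$. Substituting the stated $\gamma$ gives (5). ∎

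**Proof of Theorem 2.** Case (ii) gives (4) with $\Gamma=1$, and (5) follows in the same way. ∎

**Proof of Corollary 1.** Since $\cosh\sqrt p\le1/\lambda$, the new mixing matrix has

$$
\lambda'\le1/C_n(1/\lambda)\le2e^{-n\sqrt p}\le\theta .
$$

Its spectral gap is at least $\frac12$, its spectral average is at most $2\theta^2$, and $\ell=\lambda'$. Case (i) therefore applies for every $\gamma\le c/2$. Using $\Lambda^2\theta\le1$, both criteria are at most a constant times

$$
\frac{n\Delta_0}{\gamma T}+\frac{\gamma\sigma_1^2}n+\theta\delta^2+\frac{\gamma\theta s_u^2}n\lesssim\frac{n\Delta_0}{\gamma T}+\frac{\gamma\sigma_1^2}n .
$$

Take $\gamma=\min\{c/2,\ n\sqrt{\Delta_0/(\sigma_1^2T)}\}$. ∎

### A.3 Proof of the Lower Bounds

Auxiliary symbols are local to this subsection. We first construct the coupling term.

**Lemma 3.** *For $\kappa\ge0$ and $R>0$, there is a $C^1$ function $\phi$ on $\mathbb R^2$ with these properties:*

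- *$\phi(-x,-y)=\phi(x,y)$, and $\phi(x,y)=\kappa xy$ on the disc of radius $Re^{-12(1+\kappa)}$ about the origin;*
- *$|\phi|\le R^2/8$ and $|\phi_x|\le R/8$;*
- *each partial derivative is $\frac14$-Lipschitz in its own variable and $2\kappa$-Lipschitz in the other.*

*Proof.* Let $H(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $\psi(s)=\kappa H\big(s/(12(1+\kappa))\big)$. Then

$$
0\le\psi\le\kappa,\qquad 0\le\psi'\le\min\{1,\kappa\}/8,\qquad|\psi''|\le\min\{1,\kappa\}/24 .
$$

With $\varrho=\sqrt{x^2+y^2}$ and $s=\ln(R/\varrho)$, define $\phi=xy\,\psi(s)$. This function is $C^1$, vanishes for $\varrho\ge R$, and is smooth away from two circles. There,

$$
\phi_x=y\psi-\frac{x^2y}{\varrho^2}\psi',\qquad
\phi_{xx}=\frac{xy}{\varrho^2}\Big[\Big(\frac{2x^2}{\varrho^2}-3\Big)\psi'+\frac{x^2}{\varrho^2}\psi''\Big],\qquad
\phi_{xy}=\psi-\psi'+\frac{x^2y^2}{\varrho^4}(2\psi'+\psi'').
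$$

These formulas and the symmetry in $x,y$ give the Lipschitz bounds. For $s\ge0$ we have $\psi(s)\le s/8$, so $|\phi_x|\le Re^{-s}(s+1)/8\le R/8$. Integrating from $x=0$ bounds $|\phi|$. ∎

**Proof of Theorem 3.** Put $\gamma=\eta_uK_u$, $\beta=\eta_vK_v$ and $J=\lceil1/p\rceil\le2/p$. Then $\frac18\le\lambda^J\le\frac12$. Let $\iota_i=1$ on half of the clients and $\iota_i=-1$ on the rest.

Every instance starts at the origin, and gradients are exact unless stated otherwise. All "large $T$" statements and $O(\cdot)$, $o(\cdot)$ estimates are uniform in $m,\chi,\alpha,\eta_u,\eta_v$. The three claimed rates are all $O(T^{-1/2})$.

Let $\mathcal S$ be the supremum over $\mathcal F_\chi$ of the criterion in question. In Steps 1–3, each instance depends on only one scalar block. These steps therefore apply to every $\chi$, every $\alpha$ and both criteria.

**Step 1: Extreme learning rates.** Take $F_i=\frac12(u-\sqrt{2\Delta_0})^2$. If $\eta_u\ge2$, the gradient never shrinks, so $\mathcal S\ge2\Delta_0$ and we are done. The same holds for $v$. We may thus assume $\eta_u,\eta_v<2$.

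Next let $\epsilon^2=\Delta_0/(\gamma T+1)$ and $F_i=f(u)$. Here $f'=-\epsilon$ up to $u=\epsilon\gamma T$, after which $f'$ rises with slope $1$ to $0$ and stays there. The initial gap is at most $\Delta_0$, and the gradient equals $-\epsilon$ throughout the run. Using this instance in each block gives

$$
\mathcal S\ge\frac{\Delta_0}{\min\{\gamma,\beta\}\,T+1}.\tag{17}
$$

**Step 2: Heterogeneity.** Let $w=\gamma\delta/(16p)$ and $\epsilon=\min\{w,\delta/64,\Delta_0/w\}$. Take

$$
F_i=f(u)-\iota_i\delta u,\qquad f'(u)=\epsilon\,(1-|u|/w)_+ .
$$

This instance is 1-smooth, with diversity $\delta$ and initial gap $\epsilon w/2\le\Delta_0$.

Write $u_i^t=\bar u^t+\iota_ix^t$. Since $0\le f'\le\epsilon$, we have $x^{t+1}\ge\lambda(x^t+\gamma\delta/2)$. Hence $x^t\ge2w$ for $t\ge J$, while $|\bar u^J|\le\gamma\epsilon J\le w/2$.

By induction, from round $J$ on every client starts outside $[-w,w]$ and its local steps move outward. So $\bar u^t$ stays fixed at a point where $f'\ge\epsilon/2$. This gives $\mathcal S\ge\epsilon^2/8$ for $T\ge2J$.

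Because $\gamma<2K_u$, the quantity $\Delta_0/w$ is bounded below in terms of the fixed parameters. If $\gamma>T^{-1/5}$ or $\min\{\gamma,\beta\}<T^{-3/5}$, this step or (17) therefore bounds $\mathcal S$ below by a fixed multiple of $T^{-2/5}$, and we are done. From now on,

$$
T^{-3/5}\le\gamma\le T^{-1/5},\qquad T^{-3/5}\le\beta<2K_v .
$$

For large $T$ we then have $\epsilon=w$, so $\mathcal S\gtrsim\gamma^2\delta^2/p^2$.

**Step 3: Noise without coupling.** Take $F_i=u^2/2$ with additive $\mathcal N(0,\sigma_u^2)$ gradient noise. For $\gamma t\ge1$,

$$
\mathbb E(\bar u^t)^2=\frac{\eta_u^2\sigma_u^2}m\sum_{j<tK_u}(1-\eta_u)^{2j}\ge\frac{\gamma s_u^2}{3m}.
$$

The same instance in $v$ gives $\beta s_v^2/3$ for $\beta t\ge1$; if $\eta_v>1$, the term $j=0$ suffices. Thus $\mathcal S\gtrsim\gamma s_u^2/m+\beta s_v^2$.

Now keep the Gaussian noise and take $F_i=f(u)$ with $f'(u)=u/2+|u|/4$. A local step maps $\mathbb Eu_i^2$ to at most $(1-\eta_u/4)\mathbb Eu_i^2+\eta_u^2\sigma_u^2$. Gossip does not increase $\max_i\mathbb Eu_i^2$. So $\mathbb Eu_i^2\le4\gamma s_u^2$ at all times.

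For $t\ge J$, unroll $u_i^{t,k}$ back to round $t-J$. It is the sum of three parts:

- the term $(W^JU^{t-J})_i$;
- a centered Gaussian independent of $U^{t-J}$, whose variance is at least $J\gamma^2s_u^2/64$ because $(W^j)_{ii}\ge\frac18$ for $j\le J$;
- a gradient term of $L^1$ norm at most $2(J+1)\gamma^{3/2}s_u$.

For large $T$ it follows that $\mathbb E|u_i^{t,k}|\ge\nu:=\gamma s_u\sqrt J/16$.

By symmetry, the mean $y=\mathbb Eu_i$ is the same for all clients, so gossip preserves it. A local step maps it to $(1-\eta_u/2)y-\eta_u\mathbb E|u_i|/4$. Hence $y\le0$ always, and $\mathbb E\bar u^t\le-\nu/4$ for $t\ge T/2$ and large $T$. Since $|f'(u)|\ge|u|/4$, we obtain $\mathcal S\gtrsim\gamma^2s_u^2/p$.

Collecting these bounds and using $\tau\le1/p$,

$$
\mathcal S\gtrsim\frac{\Delta_0}{\gamma T}+\frac{\gamma s_u^2}m+\gamma^2\Big(\frac{\delta^2}{p^2}+\frac{s_u^2}p\Big)+\frac{\Delta_0}{\beta T}+\beta s_v^2\gtrsim\mathcal R(1).\tag{18}
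$$

This proves (a).

**Step 4: The coupled dynamics.** From here on $\alpha=1$. Take $\phi$ from Lemma 3, and set

$$
R=\min\{\delta,\sqrt{\Delta_0}\},\qquad\kappa=\min\Big\{\frac\chi2,\frac{\ln T}{100}\Big\},\qquad\mu=\frac1{100K_vJ}.
$$

Then $\Lambda_T\le1+100\kappa$. The disc on which $\phi$ is bilinear has radius at least $Re^{-12}T^{-0.12}$.

In both remaining instances, client $i$ has the terms $\frac14x^2+\frac\mu2v^2+\phi(x,v)$, where $x$ is one shared coordinate. Inside the disc, a personal step replaces $v$ by a convex combination of $v$ and $-\kappa x/\mu$. Over one round,

$$
v^{t+1}=(1-\vartheta)v^t-\vartheta\kappa x^t/\mu,\qquad \vartheta=1-(1-\eta_v\mu)^{K_v}\in[1-e^{-\mu\beta},\,\mu\beta].\tag{19}
$$

In particular, if $|x|\le X$ so far, then $|v|\le\kappa X/\mu$, also at intermediate steps.

For the shared steps put $q=(1-\eta_u/2)^{K_u}\ge1-\gamma$ and $\gamma'=2(1-q)\in[\gamma/2,\gamma]$.

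**Step 5: Proof of (b).** By (18), it remains to show

$$
\mathcal S\gtrsim\Big(\frac{\Delta_0\kappa s_u}{\sqrt p\,T}\Big)^{2/3}.\tag{20}
$$

Assume $s_u>0$. If $m\le T^{1/4}$, then (18) gives $\mathcal S\gtrsim\sqrt{\Delta_0}\,s_uT^{-5/8}$, which implies (20) for large $T$.

So let $m>T^{1/4}$. Take $u\in\mathbb R^m$ with coordinates $u_{(i)}$, and

$$
F_i(u,v)=\tfrac14\|u\|^2+\tfrac\mu2v^2+\phi(u_{(i)},v).
$$

Add noise $\pm\sigma_u$, with equal probabilities, to coordinate $i$ of client $i$'s shared gradient. By Lemma 3, this instance belongs to $\mathcal F_\chi$.

Fix $i$. Let $x^t$ be coordinate $i$ at client $i$, let $y^t$ be the network average of that coordinate, and let $v^t=v_i^t$. As long as $(x,v)$ stays in the disc,

$$
y^{t+1}=qy^t+\frac{g^t}m,\qquad x^{t+1}-y^{t+1}=\lambda\Big(q(x^t-y^t)+\Big(1-\frac1m\Big)g^t\Big),\qquad g^t=n^t-\gamma'\kappa v^{t+1}.
$$

The accumulated noises $n^t$ are i.i.d. and centered, with $|n^t|\le\gamma'\sigma_u$ and $\mathbb E(n^t)^2\ge q^2\gamma^2s_u^2$. Solving the recursion gives

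$$
x^t=\sum_{j=1}^tk_jg^{t-j},\qquad k_j=q^{j-1}\Big(\frac1m+\Big(1-\frac1m\Big)\lambda^j\Big).\tag{21}
$$

*The iterates never leave the disc.* Suppose they have stayed inside so far, with $\kappa|v|\le\sigma_u$. Then $|g^t|\le2\gamma'\sigma_u$. We also have $\gamma'\sum_jk_j\le2/m+\gamma\lambda/p$, and the local steps of a round add at most $2\gamma\sigma_u$ to $|x|$. Hence

$$
|x|\le X:=2\sigma_u(2/m+\gamma/p)=O(T^{-1/5}),\qquad |v|\le\kappa X/\mu .
$$

For large $T$, we have $\kappa^2X/\mu\le\sigma_u$, and $X(1+\kappa/\mu)$ is smaller than the radius of the disc. This closes the induction on every sample path.

*The personal gradient stays large.* Equations (19) and (21) are linear and time-invariant. The personal gradient is therefore

$$
z^t=\mu v^t+\kappa x^t=\sum_{j=1}^tc_jn^{t-j},
$$

where $c_j$ is the value of $z^j$ in this linear system for the input $n^0=1$, $n^1=n^2=\dots=0$.

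For that input, induction on $1\le j\le J$ gives

$$
|x^j|\le2,\qquad|v^j|\le2\kappa\beta J,\qquad|x^j-k_j|\le2\gamma\kappa^2\beta J^2=o(1).
$$

Here the second bound follows from (19) and the earlier values of $x$. The third follows from (21), and the first from $k_j\le1$.

Since $k_j\ge(1-\gamma J)/8$, we get $x^j\ge\frac1{10}$ for large $T$. Also $\mu|v^j|\le\kappa/25$. Hence $c_j\ge\kappa/20$ for $j\le J$, and

$$
\mathbb E(z^t)^2\ge J\kappa^2\gamma^2s_u^2/800\qquad(t\ge J).
$$

This holds for every client. Together with (18), it gives $\mathcal S\gtrsim\Delta_0/(\gamma T)+\kappa^2\gamma^2s_u^2/p$, which implies (20).

**Step 6: Proof of (c).** Take scalar $u$, exact gradients, and

$$
F_i(u,v)=\tfrac14u^2+\tfrac\mu2v^2+\phi(u,v)-\tfrac12\iota_i\delta u .
$$

This instance also belongs to $\mathcal F_\chi$. By symmetry, $(u_i^t,v_i^t)=\iota_i(x^t,v^t)$ and $\bar u^t=0$. Inside the disc,

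$$
x^{t+1}=\lambda\big(qx^t+\gamma'(\delta/2-\kappa v^{t+1})\big).
$$

As long as $\kappa|v|\le\delta/4$, we have $0\le x\le\gamma\delta/p$, including at intermediate steps. Then $|v|\le\kappa\gamma\delta/(p\mu)$. As in Step 5, for large $T$ these bounds preserve $\kappa|v|\le\delta/4$ and keep the iterates in the disc.

It follows that, for $t\ge J$,

$$
x^t\ge\frac{\gamma\delta}8\sum_{j=1}^J\lambda^jq^{j-1}\ge\frac{\gamma\delta}{128p}.
$$

By (19), for $t\ge T/2$ and large $T$,

$$
|\nabla_vF_i(\bar u^t,v_i^{t+1})|=\mu|v^{t+1}|\ge\big(1-e^{-\mu\beta(t+1-J)}\big)\frac{\kappa\gamma\delta}{128p}\ge\frac{\kappa\gamma\delta}{256p}.
$$

Combining this with (18) gives

$$
\mathcal S\gtrsim\frac{\Delta_0}{\gamma T}+\frac{(1+\kappa^2)\gamma^2\delta^2}{p^2}\gtrsim\Big(\frac{\Lambda_T\Delta_0\delta}{pT}\Big)^{2/3},
$$

which proves (c). ∎
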